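# Optimal Robustness for Top-*k* Predictions against Adversarial Perturbations via Higher-Order Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that outputs $k$ labels is harder to attack than one that outputs a single label, and randomized smoothing can certify part of this advantage. It has not been known how large the advantage can be. We determine it, up to a constant factor in the radius, for data that are a 1-Lipschitz image of a Gaussian and have many classes.

Suppose each label has probability at most $1/c$, where $c$ is large in terms of $k$ and the perturbation radius $r\le1$. We prove that **every** top-$k$ classifier has robust error at least $(1-e^{-ar\sqrt{\log c}})^k$, where $a>0$ is an absolute constant. The bound is tight up to the value of $a$, and the top-$k$ certificate of randomized smoothing attains it on a linear task. Thus the optimal top-$k$ robust error behaves like the $k$-th power of the optimal top-1 robust error. Concentration of measure, which proves the case $k=1$, gives nothing at small radii once $k\ge2$. We prove instead a dimension-free isoperimetric inequality for the region where $k+1$ classes meet.

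## 1 Introduction

Small perturbations of an input can change the prediction of a classifier. Certified defenses prove that this does not happen within a given radius, and randomized smoothing (Cohen et al., 2019) does so for arbitrary base classifiers. Many systems return a list of labels, so Jia et al. (2020) asked when the true label stays among the top $k$. They derived the tight certified radius for Gaussian smoothing. On ImageNet at radius 0.5, their certified accuracy rises from 46.6% for $k=1$ to 62.8% for $k=5$.

Their tightness theorem concerns one defense at one input. It leaves open how much robustness a list of $k$ labels can provide under any defense.

For $k=1$, Fawzi et al. (2018) answered this question for data produced by a smooth generative model. Put $\lambda=r\sqrt{\log c}$. Gaussian isoperimetry shows that enlarging a class by $r$ multiplies its measure by at least $e^{\Omega(\lambda)}$. The enlarged robust regions are disjoint, so the robust error is at least $1-e^{-\Omega(\lambda)}$. For lists, the enlarged regions may overlap $k$ times, and the argument yields only $1-ke^{-\Omega(\lambda)}$. For $k\ge2$ and small $\lambda$, this does not even rule out zero error.

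We show that the optimal error is
$$\big(1-e^{-\Theta(\lambda)}\big)^k,$$
with constants independent of $k$, $c$, $r$ and the dimension. The missing obstruction is topological. When the classes are small, $k+1$ of them must meet, and we determine how much probability must lie near such junctions.

The paper makes three contributions:

- **Lower bound.** We prove the bound above for every top-$k$ classifier and every task in the model.
- **Tightness.** We give a task on which the certificate of Jia et al. (2020) matches the bound for all $k$ at once. We also show that a condition on the number of classes is necessary.
- **Consequences.** We obtain an isoperimetric inequality for multiple junctions, and lower bounds for randomized classifiers and for random noise.

## 2 Optimal Robust Error for Top-$k$ Predictions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $\Phi$ be the standard Gaussian distribution function, and let $|\cdot|$ be the Euclidean norm. Throughout, $c\ge3$ and $k\ge1$ are integers, $0<r\le1$, and
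$$L=\log c,\qquad \lambda=r\sqrt L .$$

A *task* is a random pair $(\mathbf x,y)$ with $\mathbf x=G(\mathbf z)$. Here $\mathbf z\sim\gamma$, and $G$ is a 1-Lipschitz map from Euclidean $\mathbb R^d$ to a normed input space. The label $y$ takes finitely many values and may depend on $\mathbf z$ in any way. We call the task *$c$-spread* if $\Pr(y=i)\le1/c$ for every $i$. Other Lipschitz constants only rescale $r$.

A *top-$k$ classifier* $g$ maps each input to a set of at most $k$ labels. Its robust error is
$$\mathrm{Err}_r(g)=\Pr\big(y\notin g(\mathbf x+\delta)\text{ for some }\|\delta\|<r\big).$$
No sound certificate can give a certified top-$k$ accuracy above $1-\mathrm{Err}_r(g)$. The next two theorems are our main results.

**Theorem 1 (Lower Bound for Top-$k$ Predictions).** *There are absolute constants $a,C>0$ with the following property. Let $k_*=\lceil ke^{-a\lambda}\rceil$, and assume*
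$$c\ge (L/r)^{Ck_*}.\tag{1}$$
*Then, for every $c$-spread task in any dimension and every top-$k$ classifier $g$,*
$$\mathrm{Err}_r(g)\ge\big(1-e^{-a\lambda}\big)^k.\tag{2}$$

*Proof sketch.* We restrict the problem to a random $k$-dimensional slice of the latent space. Hypercontractivity shows that each class occupies, on average, a region of radius $O(\sqrt{k/L})$ in the slice. We choose an anchor in each region and move every point to a weighted mean of the anchors of nearby classes.

This map is close to the identity, so its image has large volume. At a robustly classified point it interpolates between at most $k$ anchors, so its Jacobian determinant vanishes. All of the volume therefore comes from the non-robust points, where the determinant is $O(1+1/\lambda)^k$ on average. For large $\lambda$ we use a slice of smaller dimension. Appendix A gives the full proof. ∎

**Theorem 2 (Tightness of the Lower Bound).** *Let $\mathbf x\sim\mathcal N(0,I_c)$ and $y=\arg\max_i x_i$. For every $1\le k<c$, the following both hold outside an event of probability at most $(1-e^{-60\lambda})^k$.*

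1. *The label $y$ indexes one of the $k$ largest coordinates of $\mathbf x+\delta$ for all $\|\delta\|_\infty<r$.*
2. *Smooth the base classifier $\arg\max$ with Gaussian noise of level $0<\sigma\le r/(12\sqrt L)$. Then the certified top-$k$ radius of Jia et al. (2020) for the label $y$, computed from the exact label probabilities, is at least $r$.*

*Proof.* The proof is in Appendix B. ∎

The theorems can be read as follows.

- Since $k_*\le k$, condition (1) holds whenever $c\ge(L/r)^{Ck}$. In particular, it holds for any fixed $k$ and $r$ once $c$ is large.
- For $\lambda\le1$, the least possible robust error over all $c$-spread tasks and all classifiers is $\Theta(r\sqrt{\log c})^k$.
- Fix $k$ and a target error $\eta\in(0,1)$, and let $c$ be large. The largest achievable radius is, up to absolute constants,
$$\frac1{\sqrt{\log c}}\,\log\frac1{1-\eta^{1/k}}.$$
At $\eta=1/2$, a list gains only a factor of order $\log(k+1)$ over a single label. For $\eta\le2^{-k}$, it gains a factor of order $\eta^{-(k-1)/k}$.
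- The bounds match for every $\ell_p$ norm with $2\le p\le\infty$, because the identity is 1-Lipschitz from $\ell_2$ to $\ell_p$.
- We have not optimized the constants, and our $C$ is very large. Theorem 1 is a scaling law and gives no numerical bound for a thousand classes.

## 3 Consequences and Scope

Appendix C proves the three propositions of this section.

### 3.1 An isoperimetric inequality for junctions

**Proposition 1.** *Assume (1). Partition $\mathbb R^d$ into finitely many Borel cells of Gaussian measure at most $1/c$. Then*
$$\gamma\{\mathbf z:\text{ the open ball of radius }2r\text{ about }\mathbf z\text{ meets at least }k+1\text{ cells}\}\ge(1-e^{-a\lambda})^k .$$
*For the partition of $\mathbb R^c$ by the largest coordinate, this measure is at most $(1-e^{-60\lambda})^k$.*

The case $k=1$ follows from the usual isoperimetric inequality. Applied to the decision regions of a top-1 classifier, the proposition bounds from below how often an attacker can choose among $k$ different target labels.

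### 3.2 Randomized classifiers and random noise

A randomized top-$k$ classifier lists label $i$ at $\mathbf x$ with some probability $q_i(\mathbf x)$, where $\sum_iq_i\le k$.

**Proposition 2.** *Assume (1), and consider a $c$-spread task.*

1. *Every randomized top-$k$ classifier satisfies*
$$\mathbb E\sup_{\|\delta\|<r}\big(1-q_y(\mathbf x+\delta)\big)\ge\frac{(1-e^{-a\lambda})^k}{k+1}.$$
2. *Let the input space be Euclidean, let $\sigma=r/\sqrt k$, and let $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $(\mathbf x,y)$. Every measurable top-$k$ classifier satisfies*
$$\Pr\big(y\notin g(\mathbf x+\epsilon)\big)\ge e^{-7k}\big(1-e^{-a\sigma\sqrt{k\log c}}\big)^k .$$

The second statement involves no adversary. Its proof uses randomized smoothing as a reduction to Theorem 1.

### 3.3 The number of classes

**Proposition 3.** *Let $2\le k\le c$. If $(1-e^{-60\lambda})^{k-1}\le1/c$, then some $c$-spread task has a top-$k$ classifier with $\mathrm{Err}_r=0$. In particular, this happens if $r\le(60L)^{-2}$ and $c\le(L/r)^{(k-1)/2}$.*

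Thus, for $k\ge2$ and small $r$, condition (1) is necessary up to the constant in its exponent.

## 4 Related Work

### 4.1 Certified defenses and their limits

Jia et al. (2020; 2022) certify top-$k$ predictions in the $\ell_2$ and $\ell_0$ norms. Leino & Fredrikson (2021) certify a relaxed top-$k$ property, and Tursynbek et al. (2020) construct top-$k$ attacks. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove limits that are specific to randomized smoothing.

Limits for arbitrary top-1 classifiers were derived from concentration of measure by Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019) and Shafahi et al. (2019). The closest work is Fawzi et al. (2018). The generative model and the scale $r\sqrt{\log c}$ are theirs, and their theorem covers $k=1$ with explicit constants and without condition (1). To our knowledge, no positive lower bound on the error was known in this model for $k\ge2$ and small $\lambda$.

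### 4.2 Geometry of partitions

Milman & Neeman (2022) determine the least Gaussian perimeter of a partition, which concerns interfaces between two cells. The Lebesgue covering theorem and its neighborhood variants (Vander Woude et al., 2023) produce a point near many cells, under a condition on the extent of the cells. Proposition 1 assumes only small measure, and it bounds the measure of the set of such points. Isaksson et al. (2012) bound interfaces of three or more outcomes in a discrete voting space. Gromov's (2003) waist inequality is a different isoperimetric statement in higher codimension, which finds one large fiber of a map.

Our proof adapts several classical ideas. Integrating gradients along random Gaussian curves goes back to Maurey and Pisier (Pisier, 1986). Ledoux (1994) derived small-set isoperimetry from hypercontractivity. Interpolating between anchors of a cover is the nerve construction of dimension theory (Hurewicz & Wallman, 1941), and our interpolation formula is a Lovász extension (Lovász, 1983). The main new ingredient is a slice on which hypercontractivity can be applied to full-dimensional regions (Lemma 3).

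## 5 Conclusion

For Lipschitz images of Gaussian data with many classes, the optimal top-$k$ robust error is $(1-e^{-\Theta(r\sqrt{\log c})})^k$, and randomized smoothing certifies this rate on an extremal task. Three questions remain open: 1) the best constant in the exponent, 2) the optimal error between the ranges of Theorem 1 and Proposition 3, and 3) the corresponding law for $\ell_0$ perturbations.

## Appendix A: Proof of Theorem 1

Besides Brouwer's fixed point theorem, Rademacher's theorem and the area formula, we use three standard facts. Below, $N,N'$ are standard Gaussian vectors.

- **Isoperimetry** (Borell, 1975; Sudakov & Tsirelson, 1978). The open $r$-neighborhood of a Borel set of Gaussian measure $\Phi(t)$ has measure at least $\Phi(t+r)$.
- **Concentration.** If $F$ is 1-Lipschitz, then $\Pr(|F(N)-\mathbb EF(N)|>t)\le2e^{-t^2/2}$.
- **Hypercontractivity** (Nelson, 1973). If $N,N'$ are jointly Gaussian with cross-covariance $\rho I$, where $0\le\rho\le1$, then all measurable $F,F'\ge0$ satisfy
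$$\mathbb E[F(N)F'(N')]\le\|F\|_{L^{1+\rho}(\gamma)}\|F'\|_{L^{1+\rho}(\gamma)}.\tag{3}$$

We will also use that $\frac2{1+\rho}-1\ge\frac{1-\rho^2}4$. The core of the proof is the following lemma.

**Lemma 1.** *There are absolute constants $A\ge2$ and $C_0$ with the following property. Let $1\le m\le k$ be an integer with*
$$c\ge\max\{k,(L/r)^m\}^{C_0}.\tag{4}$$
*Consider at most $2c$ nonempty closed sets $\mathcal C_i\subseteq\mathbb R^d$, with open $r$-neighborhoods $U_i$. Assume that $\gamma(U_i)\le c^{-0.9}$ for all $i$, and that no point lies in more than $k$ of the $U_i$. Define*
$$E=\mathbb R^d\setminus\bigcup_i\mathcal C_i,\qquad \varepsilon=\max\{\gamma(E),c^{-0.01}\},\qquad H=1+\log\frac km,\qquad\Lambda=\frac H\lambda .$$
*Then*
$$1\le\varepsilon\,(A\max\{1,\Lambda\})^m+\mathbb I(m<k)\,(A\Lambda)^m.\tag{5}$$

We prove the lemma in Appendices A.1–A.3. The letters $K,K_1,K_2$ denote absolute constants that do not depend on $C_0$. Condition (4) gives $L\ge C_0\log L\ge C_0/11$. By taking $C_0$ large, we may therefore assume that $L$ is large and $m/L$ is small. We may also assume that each factor of the form $(Kk)^K(KL/r)^{Km}$ arising below is at most $c^{0.0001}$. We use these facts without further comment.

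*Proof of Theorem 1.* Put $\kappa=1/(4A)$, $M=2\log(4A)$ and $\vartheta=-\log(1-e^{-a\lambda})$. The claim is that $\mathrm{Err}_r(g)\ge e^{-k\vartheta}$. Fix $a\le1/(8A^2)$ so small that
$$\vartheta\ge2(1+M)e^{-\kappa\lambda}\quad\text{for all }\lambda>0.\tag{6}$$
This is possible. The bound $\vartheta\ge e^{-\kappa\lambda/2}$ handles all $\lambda$ above an absolute constant. Below that constant, $\vartheta\ge-\log(a\lambda)$ tends to infinity uniformly as $a\to0$.

Condition (1) gives $L\ge C/11$ and $k\le k_*e^{\sqrt L}\le Le^{\sqrt L}$. For large $C$, it therefore implies (4) for every $m\le2k_*$.

**Constructing the sets.** Repeatedly merge two labels whose total probability is at most $1/c$. This increases neither the list size nor the error. At the end, at most one label has probability at most $1/(2c)$, so at most $2c$ labels remain. Let
$$\mathcal C_i=\{\mathbf z:\ i\in g(G(\mathbf z'))\text{ whenever }|\mathbf z'-\mathbf z|<r\}.$$
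These sets are closed, and $\Pr(\mathbf z\notin\mathcal C_y)\le\mathrm{Err}_r(g)$. The label $i$ is listed throughout $U_i$. Hence no point lies in more than $k$ of the $U_i$, and $\sum_i\gamma(U_i)\le k$.

Discard the empty sets, and discard the at most $kc^{0.9}$ sets with $\gamma(U_i)>c^{-0.9}$. The remaining sets satisfy the assumptions of Lemma 1, and
$$\gamma(E)\le\mathrm{Err}_r(g)+kc^{-0.1}.\tag{7}$$
Both lower bounds on $\varepsilon$ obtained below exceed $c^{-0.001}$. In each case it follows that $\varepsilon=\gamma(E)$ and $\mathrm{Err}_r(g)\ge\varepsilon/2$.

**Case I: $\lambda\le4A$.** Here $k\le2k_*$, and we take $m=k$. Inequality (5) gives
$$\varepsilon\ge(\min\{1,\lambda\}/A)^k\ge(\lambda/(4A^2))^k .$$
Thus $\mathrm{Err}_r(g)\ge(a\lambda)^k$, which implies (2).

**Case II: $\lambda>4A$.** Take $m=\lceil ke^{-\kappa\lambda}\rceil\le k_*$. Then $H\le1+\kappa\lambda$ and $\Lambda\le1/(2A)$, so (5) gives $\varepsilon\ge A^{-m}/2$. Therefore
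$$\mathrm{Err}_r(g)\ge(4A)^{-m}\ge\exp\big(-M\max\{1,ke^{-\kappa\lambda}\}\big).$$
If $k\vartheta\ge M$, this and (6) prove the claim.

If $k\vartheta<M$, we use the argument of Fawzi et al. (2018). For a remaining set, write $\gamma(U_i)=\Phi(-t)$. Since $\gamma(U_i)\le c^{-0.9}$, we have $t\ge\sqrt L$. Isoperimetry gives
$$\gamma(\mathcal C_i)\le\Phi(-t-r)\le e^{-tr}\Phi(-t)\le e^{-\lambda}\gamma(U_i).$$
Summing over $i$ gives $\gamma(E)\ge1-ke^{-\lambda}$. Since $\lambda\le0.1L$, inequalities (7) and (6) yield
$$\mathrm{Err}_r(g)\ge1-2ke^{-\lambda}\ge1-\frac{k\vartheta}{1+M}\ge\frac1{1+k\vartheta}\ge e^{-k\vartheta}.\qquad∎$$

### A.1 A random slice

From now on we work under the assumptions of Lemma 1. Let
$$h=L^{-1/2},\qquad I_n=[nh,(n+1)h],\qquad\Omega=\{u\in\mathbb R^m:|u|\le1/4\}.$$
Define the feature vector
$$\psi(u)=\Big(1,\ (u_t)_t,\ \Big(\int_0^{u_t}\mathbb I(\tau\in I_n)\,d\tau\Big)_{t,n}\Big).$$
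Here $1\le t\le m$, and $n$ ranges over the integers for which $I_n$ meets $[-1/4,1/4]$. Let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries, and put
$$\theta(u)=\psi(u)/|\psi(u)|,\qquad X(u)=\Gamma\theta(u).$$
Each $X(u)$ has law $\gamma$. Without the third block of $\psi$, the restriction of $X$ to a small cube would determine $X$ everywhere. That block provides the independent randomness needed in Lemma 3.

The map $\psi$ is $\sqrt2$-Lipschitz, and $\mathbf e=\psi(0)$ is the first basis vector. Hence, on $\Omega$,
$$|\psi(u)-\mathbf e|^2\le1/8,\qquad1\le|\psi(u)|^2\le9/8.\tag{8}$$
Projection onto the unit ball is 1-Lipschitz, so $\theta$ is also $\sqrt2$-Lipschitz.

Let $V_i$ be the open $r/2$-neighborhood of $\mathcal C_i$. Its *trace* on the slice is $T_i=\{u\in\Omega:X(u)\in V_i\}$.

**Lemma 2.** *For each $i$, we have $\Pr(T_i\ne\emptyset)\le c^{-0.88}$. Moreover, with probability at least $1/2$, every $T_i$ has diameter at most $1/8$.*

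*Proof.* Fix $i$, and put $Z(u)=\mathrm{dist}(X(u),\mathcal C_i)$. The vectors $X(u)+X(v)$ and $X(u)-X(v)$ are independent. Given the first, $Z(u)-Z(v)$ is an odd 1-Lipschitz function of the second. Concentration gives
$$\Pr(|Z(u)-Z(v)|>t)\le2\exp\big(-t^2/(4|u-v|^2)\big).$$

Let $s=r/(100\sqrt L)$. For $j\ge0$, take an $s2^{-j}$-net $\mathcal N_j\subset\Omega$ of size at most $(2^j/s)^m$. Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. Except with probability at most
$$\sum_{j\ge0}2c^{j+1}c^{-39(j+1)^2}\le c^{-10},$$
the function $Z$ changes by at most $r(j+1)2^{-j}/8$ along every such link, for every $j$. These bounds sum to $r/2$.

Outside this exceptional event, take any $u\in T_i$. By continuity, a nearest point of a sufficiently fine net has $Z<r/2$. Following its links gives a point $v\in\mathcal N_0$ with $X(v)\in U_i$ and $|u-v|\le3s$. Consequently,
$$\Pr(T_i\neq\emptyset)\le|\mathcal N_0|c^{-0.9}+c^{-10}\le c^{-0.88}.$$

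Similarly, a trace of diameter greater than $1/8$ gives $v,v'\in\mathcal N_0$ with $|v-v'|\ge1/10$ and $X(v),X(v')\in U_i$. The correlation $\rho=\langle\theta(v),\theta(v')\rangle$ is positive by (8). Lagrange's identity, restricted to the first two blocks of $\psi$, gives $1-\rho^2\ge(8/9)^2|v-v'|^2$. By (3),
$$\Pr(X(v),X(v')\in U_i)\le\gamma(U_i)^{2/(1+\rho)}\le\gamma(U_i)\,c^{-0.001}.$$
Since $\sum_i\gamma(U_i)\le k$, the probability that some trace has diameter greater than $1/8$ is at most $k|\mathcal N_0|^2c^{-0.001}+2c^{-9}\le1/2$. ∎

### A.2 Choosing the anchors

The next lemma allows weights. This lets us control the anchors even conditionally on the rare event $X(u)\in E$.

**Lemma 3.** *Let $\omega_i:\mathbb R^d\to[0,2c^{0.01}]$ be Borel functions that are positive exactly on $V_i$ and satisfy $\sum_i\int\omega_i\,d\gamma\le4$. Given $\Gamma$, for each nonempty $T_i$ draw an anchor $o_i\in T_i$ with density proportional to $\omega_i(X(\cdot))$. If $u$ is independent and uniform on $\Omega$, then*
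$$\mathbb E\sum_{i:\,T_i\ne\emptyset}\omega_i(X(u))\,|o_i-u|^{2m}\le(Km/L)^m .$$

*Proof.* A nonempty trace is relatively open in $\Omega$, so the anchors are well defined. Let $Q,Q'$ range over the grid cubes $\prod_tI_{n_t}$ that meet $\Omega$. Fix $i$, and write
$$\mu_Q=\frac1{\mathrm{vol}(\Omega)}\int_{Q\cap\Omega}\omega_i(X(v))\,dv,\qquad\ell=\mathrm{dist}(Q,Q').$$
When $T_i\neq\emptyset$, we have $\mu_Q\mu_{Q'}/\sum_{Q''}\mu_{Q''}\le\sqrt{\mu_Q\mu_{Q'}}$. The contribution of $i$ is therefore at most
$$\sum_{Q,Q'}(\ell+2h\sqrt m)^{2m}\ \mathbb E\sqrt{\mu_Q\mu_{Q'}}.\tag{9}$$
We will prove that
$$\mathbb E\sqrt{\mu_Q\mu_{Q'}}\le e^{-L\ell^2/200}\,\frac{\mathbb E\mu_Q+\mathbb E\mu_{Q'}}2+c^{-1.1}.\tag{10}$$
This is immediate for $\ell=0$, so assume $\ell>0$.

**Step I: Separating the two cubes.** Let $\xi_t$ be the signed gap from the $t$-th side of $Q$ to the $t$-th side of $Q'$. It is zero if these intervals intersect, and $|\xi|=\ell$. Define a vector $f$ in feature space as follows:

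- its entry in the position of $u_t$ is $\xi_t$;
- its entry in position $(t,n)$ is $-\xi_t$ if $I_n$ is the $t$-th side of $Q$ or of $Q'$;
- all other entries are zero.

The $t$-th partial derivative of $\langle f,\psi(u)\rangle$ is zero when $u_t$ lies inside one of these two sides, and it is $\xi_t$ outside them. Hence $\langle f,\psi\rangle$ is constant on $Q$ and constant on $Q'$, and the two values differ by $\ell^2$. Also $f\perp\mathbf e$ and $|f|^2\le3\ell^2$.

Normalize $f$ to unit length, and call the two values $\alpha,\alpha'$. Then $|\alpha-\alpha'|\ge\ell/\sqrt3$, and $\alpha^2,\alpha'^2\le1/8$ by (8). Let $P$ be the orthogonal projection onto $\{\mathbf e,f\}^\perp$, and let $S=\Gamma P$. The standard Gaussian vectors
$$N=\frac{\Gamma(\mathbf e+\alpha f)}{\sqrt{1+\alpha^2}},\qquad N'=\frac{\Gamma(\mathbf e+\alpha'f)}{\sqrt{1+\alpha'^2}}$$
are jointly independent of $S$. Their correlation $\rho$ is positive, and
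$$1-\rho^2=\frac{(\alpha-\alpha')^2}{(1+\alpha^2)(1+\alpha'^2)}\ge\frac{\ell^2}4 .$$
On $Q$ we have $\Gamma\psi(u)=\sqrt{1+\alpha^2}\,N+S\psi(u)$. Thus, given $S$, the mass $\mu_Q$ is a function of $N$ alone. Likewise, $\mu_{Q'}$ is a function of $N'$ alone.

**Step II: Applying hypercontractivity.** Both masses vanish when $T_i=\emptyset$. Conditionally on $S$, apply (3) to their square roots and then use Hölder's inequality. This gives
$$\mathbb E\big[\sqrt{\mu_Q\mu_{Q'}}\mid S\big]\le\sqrt{\mathbb E[\mu_Q\mid S]\,\mathbb E[\mu_{Q'}\mid S]}\ \Pr(T_i\ne\emptyset\mid S)^{\frac2{1+\rho}-1}.$$
The exponent is at least $\ell^2/16$. Let $\mathcal B$ be the event that $\Pr(T_i\ne\emptyset\mid S)>c^{-0.08}$. The complement of $\mathcal B$ contributes at most the first term of (10).

By Lemma 2 and Markov's inequality, $\Pr(\mathcal B)\le c^{-0.8}$. For fixed $v\in\Omega$, the vector $X(v)$ is the sum of $S\theta(v)$ and a vector independent of $S$. Its correlation with the normalization of $S\theta(v)$ is $|P\theta(v)|$, which is less than $1/2$ by (8). Apply (3) to $\mathbb I(X(v)\in U_i)$ and $\Pr(\mathcal B\mid S\theta(v))$. We obtain
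$$\Pr(X(v)\in U_i,\ \mathcal B)\le\big(\gamma(U_i)\Pr(\mathcal B)\big)^{2/3}\le c^{-1.13}.$$
If $P\theta(v)=0$, the same bound follows from independence. Hence $\mathbb E[\mu_Q\mathbb I(\mathcal B)]\le2c^{0.01}c^{-1.13}\le c^{-1.1}$, and likewise for $Q'$. Since $\sqrt{\mu_Q\mu_{Q'}}\le(\mu_Q+\mu_{Q'})/2$, this proves (10).

**Step III: Summing.** If the indices of $Q$ and $Q'$ differ by $n\in\mathbb Z^m$, then $L\ell^2=\sum_t(|n_t|-1)_+^2$. Moreover,
$$(\ell+2h\sqrt m)^{2m}\le L^{-m}(2L\ell^2+8m)^m\le(800m/L)^m\,e^{L\ell^2/400}.$$
For fixed $Q$, it follows that
$$\sum_{Q'}(\ell+2h\sqrt m)^{2m}e^{-L\ell^2/200}\le\Big(\frac{800m}L\sum_{n\in\mathbb Z}e^{-(|n|-1)_+^2/400}\Big)^m .$$
Also $\sum_Q\mathbb E\mu_Q=\int\omega_i\,d\gamma$. By symmetry in $Q,Q'$, the first terms of (10) contribute at most $(Km/L)^m$ to the sum of (9) over $i$.

For the second terms, there are at most $2c$ labels and $L^m$ pairs of cubes, and $\ell+2h\sqrt m\le1$. Their total is at most $2L^mc^{-0.1}\le L^{-m}$. Enlarging $K$ completes the proof. ∎

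### A.3 Proof of Lemma 1

Let $\varphi_i=(1-2\,\mathrm{dist}(\cdot,\mathcal C_i)/r)_+$. This function is $2/r$-Lipschitz, equals 1 on $\mathcal C_i$, and is positive exactly on $V_i$. At a point $\mathbf z$, list the labels with $\varphi_i(\mathbf z)>0$ as $i_1,\dots,i_q$ in decreasing order of $\varphi_i(\mathbf z)$, breaking ties by index. Note that $q\le k$. Define
$$w(\mathbf z)=1+\frac{\mathbb I(\mathbf z\in E)}\varepsilon,\qquad
\pi_j=\begin{cases}1/m,&j\le m,\\ 1/(jH),&m<j\le k.\end{cases}$$
Set $\omega_{i_j}(\mathbf z)=w(\mathbf z)\pi_j$ for $j\le q$, and set $\omega_i(\mathbf z)=0$ for the other labels. We have $1\le\int w\,d\gamma\le2$ and $\sum_j\pi_j\le2$. Thus Lemma 3 applies, and we draw the anchors as it prescribes.

**Step I: A map with a large image.** For $u\in\Omega$ and $0<\tau<1$, let $b(u,\tau)$ be the mean of the anchors $o_i$ with $\varphi_i(X(u))>\tau$. If there is no such label, let $b(u,\tau)=u$. Define
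$$\Psi(u)=\int_0^1b(u,\tau)\,d\tau .$$
For fixed $\Gamma$ and anchors, $\Psi$ is Lipschitz. Indeed, the label sets at $u$ and $v$ differ only for $\tau$ in a set of measure at most $\sum_i|\varphi_i(X(u))-\varphi_i(X(v))|$.

Suppose that all traces have diameter at most $1/8$. Then $|\Psi(u)-u|\le1/8$ on $\Omega$. For $|p|\le1/8$, the map $u\mapsto p+u-\Psi(u)$ sends $\Omega$ into itself, so it has a fixed point. Hence $\Psi(\Omega)$ contains $\frac12\Omega$. Lemma 2 and the area formula give, for $u$ uniform on $\Omega$,
$$\mathbb E\,|\det D\Psi(u)|\ge2^{-m-1}.\tag{11}$$

**Step II: The Jacobian.** Order the labels at $X(u)$ as above. Let $b_0=u$, let $b_j$ be the mean of $o_{i_1},\dots,o_{i_j}$, and put $v_j=b_j-b_{j-1}$. Then
$$\Psi(u)=u+\sum_{j\le q}\varphi_{i_j}(X(u))\,v_j .$$
The ordered list is constant on each of finitely many Borel subsets of $\Omega$. Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Writing $\nabla_j$ for the gradient of $\varphi_{i_j}\circ X$ at $u$, we obtain, almost everywhere,
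$$D\Psi(u)=\big(1-\varphi_{i_1}(X(u))\big)I+\sum_{j\le q}v_j\nabla_j^{T}.$$
For $q=0$, this is read as $D\Psi=I$.

Let $\beta_j=|v_j||\nabla_j|$, where $v_j=\nabla_j=0$ for $q<j\le k$. Let $e_l$ denote the $l$-th elementary symmetric polynomial. We have the expansion
$$\det\Big(tI+\sum_jv_j\nabla_j^T\Big)=\sum_{|J|\le m}t^{m-|J|}\det\big(\langle\nabla_j,v_{j'}\rangle\big)_{j,j'\in J}.$$
By the Cauchy–Schwarz inequality in the exterior power and Hadamard's inequality, the determinant indexed by $J$ has absolute value at most $\prod_{j\in J}\beta_j$.

If $X(u)\notin E$, then $\varphi_{i_1}\circ X$ takes its maximum value 1 at $u$. In that case the identity term vanishes and $\nabla_1=0$, so at most $k-1$ of the $\beta_j$ are nonzero. Consequently,
$$|\det D\Psi(u)|\le\mathbb I(X(u)\in E)\sum_{l=0}^me_l(\beta)+\mathbb I(m<k)\,e_m(\beta).\tag{12}$$

**Step III: Moment bounds.** Reweight the joint law of $\Gamma$, the anchors and $u$ by the density $w(X(u))/\int w\,d\gamma$. Write $\tilde{\mathbb E}$ and $\|\cdot\|_p$ for expectations and $L^p$ norms under the new law. Every $F\ge0$ satisfies
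$$\mathbb EF\le2\tilde{\mathbb E}F,\qquad\mathbb E[\mathbb I(X(u)\in E)F]\le2\varepsilon\,\tilde{\mathbb E}F.\tag{13}$$

Put $\Delta_j=|o_{i_j}-u|$ for $j\le q$, and $\Delta_j=0$ otherwise. With $R=\sqrt{Km/L}$, Lemma 3 gives
$$\sum_j\pi_j\|\Delta_j\|_{2m}^{2m}\le R^{2m}.$$
In particular, $\|\Delta_j\|_{2m}\le m^{1/(2m)}R\le2R$ for $j\le m$. Hölder's inequality also gives $\sum_j\pi_j\|\Delta_j\|_{2m}\le2R$.

We have $|v_1|=\Delta_1$. For $2\le j\le q$ we have $v_j=(o_{i_j}-b_{j-1})/j$, so
$$|v_j|\le\frac{\Delta_j}j+\frac1{j(j-1)}\sum_{l<j}\Delta_l .$$
Since $1/\max\{l,m\}\le H\pi_l$, it follows that
$$\|v_j\|_{2m}\le\frac{4R}j\quad(j\le m),\qquad\sum_{j>m}\|v_j\|_{2m}\le2\sum_l\frac{\|\Delta_l\|_{2m}}{\max\{l,m\}}\le4HR.\tag{14}$$

Next, fix $u$ in the interior of a grid cube. Almost surely every $\varphi_i$ is differentiable at $X(u)$, and then
$$\nabla_j=(\Gamma D\theta(u))^T\,\nabla\varphi_{i_j}(X(u)).$$
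Since $|\theta|=1$, we have $D\theta(u)^T\theta(u)=0$. Therefore $\Gamma D\theta(u)$ is independent of $X(u)$. Both the label $i_j$ and the weight $w$ depend only on $X(u)$. Given $u$ and $X(u)$, the vector $\nabla_j$ is thus a centered Gaussian with covariance at most $(8/r^2)I_m$, under either law. A standard Gaussian vector $N$ in $\mathbb R^m$ has $\mathbb E|N|^{2m}\le(3m)^m$, so
$$\|\nabla_j\|_{2m}\le5\sqrt m/r.\tag{15}$$

**Step IV: Combining the bounds.** Let $B_j=\|\beta_j\|_m$. The Cauchy–Schwarz inequality, (14) and (15) give
$$B_j\le K_1m\Lambda/j\quad(j\le m),\qquad\sum_{j>m}B_j\le K_1m\Lambda .$$
For $l\le m$, apply Hölder's inequality to each monomial of $e_l$. Then
$$\tilde{\mathbb E}\,e_l(\beta)\le e_l(B)\le\Lambda^l\prod_{j\le k}\Big(1+\frac{B_j}\Lambda\Big)\le\Lambda^l(1+K_1)^m\frac{m^m}{m!}\,e^{K_1m}\le K_2^m\Lambda^l .$$
Together with (11), (12) and (13), this yields
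$$2^{-m-1}\le2\varepsilon(m+1)K_2^m\max\{1,\Lambda\}^m+2\,\mathbb I(m<k)\,K_2^m\Lambda^m .$$
Inequality (5) follows with $A=16K_2$. ∎

## Appendix B: Proof of Theorem 2

Let $x_{(1)}\ge\dots\ge x_{(c)}$ be the ordered coordinates. We first show that
$$\Pr\big(x_{(1)}-x_{(k+1)}\le3r\big)\le(1-e^{-60\lambda})^k.\tag{16}$$

Given $T=x_{(k+1)}$, the $k$ larger coordinates, taken in random order, are independent standard Gaussians conditioned to exceed $T$. The Gaussian hazard rate $\Phi'(t)/\Phi(-t)$ is at most $t_++1$. Put $W=\max\{1,(T_++4)/(10\sqrt L)\}$. The conditional probability of the event in (16) is at most
$$\big(1-e^{-3r(T_++4)}\big)^k\le\big(1-e^{-30\lambda W}\big)^k\le W^k\big(1-e^{-30\lambda}\big)^k,$$
where the last step uses concavity.

For $t\ge1$, the event $W>t$ forces $k+1$ coordinates to exceed $6t\sqrt L$. Its probability is at most $(ce^{-18t^2L})^{k+1}\le e^{-17tL(k+1)}$. Since $kt^{k-1}\le e^{kt}$,
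$$\mathbb EW^k\le1+\int_1^\infty e^{-32tL}\,dt\le1+e^{-30\lambda}.$$
Now $(1-e^{-30\lambda})^k(1+e^{-30\lambda})\le(1-e^{-60\lambda})^k$, which proves (16).

Assume from now on that $x_{(1)}-x_{(k+1)}>3r$. A perturbation with $\|\delta\|_\infty<r$ leaves coordinate $y$ above the $c-k$ coordinates that were smallest. This proves part 1.

For part 2, let $p_i$ be the label probabilities under the smoothing noise, and let $p'$ be the $k$-th largest of them among the labels $i\ne y$. The certified radius in Theorem 1 of Jia et al. (2020) is at least the radius given by its $t=1$ term, namely
$$\tfrac\sigma2\big(\Phi^{-1}(p_y)-\Phi^{-1}(p')\big).$$
By symmetry and monotonicity, $p_y$ is the largest label probability. Thus $p_y\ge1/c\ge\Phi(-\sqrt{2L})$. Each of the $c-k$ smallest coordinates can win only by overtaking coordinate $y$, so $p'\le\Phi(-3r/(\sqrt2\sigma))$. The certified radius is therefore at least
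$$\frac{3r}{2\sqrt2}-\sigma\sqrt{L/2}\ge\frac{17r}{12\sqrt2}>r.\qquad∎$$

## Appendix C: Proofs of Propositions 1–3

**Proposition 1.** Let $\mathbf x=\mathbf z$, and let $y$ be the cell containing $\mathbf z$. Let $g(\mathbf z')$ list the cells that meet the open $r$-ball about $\mathbf z'$, truncated arbitrarily to $k$ labels. Suppose the open $2r$-ball about $\mathbf z$ meets at most $k$ cells. Then no truncation occurs within distance $r$ of $\mathbf z$, and $y$ is listed at all such points. Theorem 1 gives the lower bound.

For the partition by the largest coordinate, a $2r$-ball about $\mathbf z$ can meet cell $i$ only if $z_{(1)}-z_i\le2\sqrt2\,r\le3r$. The upper bound follows from (16) when $k<c$, and it is trivial otherwise. ∎

**Proposition 2.** Define $\tilde g(\mathbf x)=\{i:q_i(\mathbf x)>k/(k+1)\}$. Since $\sum_iq_i\le k$, this is a top-$k$ classifier. Whenever $\tilde g$ makes a robust error, the supremum in part 1 is at least $1/(k+1)$. Theorem 1 then proves part 1.

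For part 2, take $q_i(\mathbf x)=\Pr_\epsilon(i\in g(\mathbf x+\epsilon))$. The Neyman–Pearson bound of Cohen et al. (2019), applied to the set of inputs at which $i$ is listed, states that
$$q_i(\mathbf x+\delta)\ge\Phi\big(\Phi^{-1}(q_i(\mathbf x))-|\delta|/\sigma\big).$$
We have $\Phi^{-1}(k/(k+1))\le\sqrt{2\log(k+1)}<2\sqrt k$ and $r/\sigma=\sqrt k$. Hence $\tilde g$ makes no robust error when $q_y(\mathbf x)\ge\Phi(3\sqrt k)$. It follows that
$$\Pr(y\notin g(\mathbf x+\epsilon))=\mathbb E[1-q_y(\mathbf x)]\ge\Phi(-3\sqrt k)\,\mathrm{Err}_r(\tilde g).$$
The tail bound $\Phi(-t)\ge t\Phi'(t)/(1+t^2)$ gives $\Phi(-3\sqrt k)\ge e^{-7k}$, and Theorem 1 completes the proof. ∎

**Proposition 3.** Start from the task of Theorem 2. Give a new label $c+1$ to every input with $x_{(1)}-x_{(k)}\le3r$. By (16) with $k-1$ in place of $k$, the new task is $c$-spread. The classifier that lists $c+1$ together with the $k-1$ largest coordinates has zero robust error.

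Finally, $r\le(60L)^{-2}$ implies $60\lambda\le\sqrt{r/L}$. If also $c\le(L/r)^{(k-1)/2}$, then $(1-e^{-60\lambda})^{k-1}\le(r/L)^{(k-1)/2}\le1/c$. ∎
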